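\documentclass{llncs}
\usepackage{amsmath,amssymb,enumerate}

\newcommand{\T}{\mathcal T}
\newcommand{\Win}{\mathcal C}
\newcommand{\Z}{\mathbb Z}

\title{Centralisation at a Distance in Open Quorum Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subtitle{Limitative Results for Safe Trust Networks}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
Open quorum systems let every node choose whom to trust, but safety restricts that choice. Bracciali, Grossi and de Haan state that a safe trust network with a uniform quota between 75\% and 80\% contains a node trusted by all honest nodes. We show that this statement is false and establish what safety does force. If all quotas are at most 80\%, some honest node is trusted by all honest nodes within three steps, and three cannot be lowered to two. For any quota $1-b$, some honest node is trusted within $k$ steps by a share of at least $\theta=(2b)^{1/2^{k-1}}$ of the honest nodes, up to an error that vanishes for large trust sets. Under Ripple's failure model the same holds with $3b$ in place of $2b$, for a node that need not be honest. These shares are optimal for $k=1$. For every $k$ they are optimal within a factor $1+8\sqrt\theta$ whenever $\theta\le 1/100$. We also bound the share and the number of steps in safe networks with arbitrary monotone voting rules, assuming only that one honest node tolerates a given weighted fraction of failures. None of the bounds depends on the number of nodes.
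\end{abstract}

\begin{keywords}
Decentralisation, Quorum systems, Trust networks, Extremal combinatorics, Ripple
\end{keywords}

\section{Introduction}

A ledger without a central operator still has to decide whose votes count. Ripple \cite{ripple} and Stellar \cite{stellar} leave this decision to the participants. Each node names the nodes it trusts, and accepts a value when enough of them support it. In Ripple, enough means 80\%.

\subsubsection{Context: the price of safety}
Two nodes whose trust sets overlap too little can accept conflicting values. A network in which this cannot happen is called safe. Safety is a condition on pairs of nodes, whereas centralisation is a property of the whole network, and it is not obvious how much the first says about the second.

Bracciali, Grossi and de Haan \cite{BGH} proposed a model in which to study this question. Their main limitative result, Theorem~1, states that with a uniform quota in $[0.75,0.8]$ safety forces some node to belong to the trust set of every honest node.\footnote{All references to statements of \cite{BGH} are to its 2019 arXiv version.} As we will see, this fails already for six nodes. A correct theorem must therefore settle for a node trusted by part of the network, or for a node trusted through intermediaries. Indirect trust matters because the opinion of a node depends on the opinions of its trustees, which depend in turn on theirs.

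\subsubsection{Research question}
We treat the two possibilities together and ask:
\begin{center}
{\em In a safe network, what share of the honest nodes\\ must trust one and the same node within $k$ steps?}
\end{center}
The statement of \cite{BGH} says that the share is $1$ for $k=1$. We look for answers that hold however many nodes join the network.

\subsubsection{Related work}
The overlap that Ripple requires of two trust sets was analysed by Armknecht et al.\ \cite{armknecht} and by Chase and MacBrough \cite{CM}, whose conditions are our starting point. Later work studies attacks on the full protocol \cite{ACM}, protocols for subjective trust \cite{CT}, and centralisation in systems of the Stellar type \cite{florian}. We are not aware of an earlier correction of the theorem of \cite{BGH}.

For $k=1$, our lower bounds use the averaging argument that bounds the load of a quorum system \cite{NW,MRW}. For larger $k$, the closest work concerns \emph{nonsplit} digraphs, in which any two nodes have a common in-neighbour. Reversing the trust relation among the honest nodes of a safe network gives such a digraph. Merging nodes in pairs shows that a nonsplit digraph on $n$ nodes has radius $O(\log n)$ \cite{CBS}. F\"ugger, Nowak and Winkler \cite{FNW} improved this to $O(\log\log n)$ by a pigeonhole argument on tuples of nodes. They also gave an example of radius $3$, and showed that the radius is at most $2$ if every node hears from a majority of all nodes. Our Lemma~\ref{lem:moment} is a weighted form of their pigeonhole argument, in which fault tolerance takes the place of $n$. A similar halving of exponents occurs in Ruzsa's lower bound for iterated sumsets \cite{ruzsa}. That the radius of nonsplit digraphs is unbounded follows from the digraphs of large girth constructed in \cite{anbalagan}.

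\subsubsection{Paper contribution and outline}
After refuting Theorem~1 of \cite{BGH} (Example~\ref{ex:counter}), we replace it with:
\begin{itemize}
\item an optimal bound for Ripple's quota. In a safe network whose quotas are at most $0.8$, uniform or not, all honest nodes trust one honest node within three steps (Theorem~\ref{th:three}). Under Ripple's failure model and with large trust sets, two steps are guaranteed exactly for the uniform quotas below $0.8$ (Theorem~\ref{th:two}).

\item an asymptotically exact answer to the research question. For quota $1-b$ and large trust sets, the guaranteed share is $\theta=(cb)^{1/2^{k-1}}$, where $c=2$ under safety and $c=3$ under Ripple's failure model (Theorem~\ref{th:lower}). We construct networks that come arbitrarily close to $\theta$ for $k=1$, and within $8\theta^{3/2}$ of it for every $k$ when $\theta\le1/100$ (Theorem~\ref{th:upper}). So neither the exponent nor the constant $c$ can be improved.

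\item an extension to arbitrary monotone voting rules. Suppose that one honest node of a safe network tolerates the loss of a weighted fraction $b\le 1/2$ of its trustees. Then the share exceeds $b^{1/2^{k-1}}$, and it equals $1$ after $2\lceil\log_2\log_2(1/b)\rceil+2$ steps (Theorem~\ref{th:lower} and Corollary~\ref{cor:depth}).
\end{itemize}
Section~\ref{sec:prelim} recalls the model. Section~\ref{sec:ripple} deals with quotas around Ripple's, and Section~\ref{sec:share} with the general case. Section~\ref{sec:concl} lists what remains open. The proofs are in the Appendix.

\section{Preliminaries}\label{sec:prelim}

This section recalls the framework of \cite{BGH} and defines the two quantities that we study.

\subsection{Trust Networks and Quotas}

\begin{definition}[\cite{BGH}]
A {\em Byzantine trust network} (BTN) $\T=\langle N,H,T_i,\Win_i\rangle$ consists of:
\begin{itemize}
\item a finite set $N$ of nodes, divided into honest nodes $H$ and Byzantine nodes $B=N\setminus H$;
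\item a non-empty {\em trust set} $T_i\subseteq N$ for each $i\in H$;
\item a non-empty family $\Win_i$ of subsets of $T_i$ for each $i\in H$, the {\em winning coalitions} of $i$.
\end{itemize}
It is a {\em quota} network (QBTN) if $\Win_i=\{C\subseteq T_i : |C|\ge q_i|T_i|\}$ for quotas $q_i\in(0.5,1]$, and it is {\em uniform} if these quotas are all equal.
\end{definition}

Throughout, we assume that $|H|\ge2$ and that voting rules are monotone: a subset of $T_i$ that contains a winning coalition is winning. We write $S_i=T_i\cap H$. In a QBTN, the \emph{slack} of $i$ is
\[
f_i=\lfloor(1-q_i)|T_i|\rfloor ,
\]
so a coalition wins for $i$ exactly when it omits at most $f_i$ members of $T_i$.

\subsection{Safety and Robust Safety}

In an \emph{opinion profile} each honest node reveals one value in $\{0,1\}$ to everybody, while a Byzantine node may reveal different values to different honest nodes. An honest node $i$ \emph{validates} $x$ if the members of $T_i$ that reveal $x$ to $i$ form a winning coalition.

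\begin{definition}[\cite{BGH}]
A BTN is {\em safe} if there is no profile in which both $0$ and $1$ are validated by honest nodes.
\end{definition}

\begin{lemma}[cf.\ \cite{CM}]\label{lem:safe}
\begin{enumerate}[1)]
\item In a safe BTN, $C\cap C'\cap H\ne\emptyset$ for all distinct $i,j\in H$ and all $C\in\Win_i$, $C'\in\Win_j$. In particular $S_i\cap S_j\neq\emptyset$ for all $i,j\in H$.
\item A QBTN is safe iff $|S_i\cap S_j|>f_i+f_j$ for all distinct $i,j\in H$.
\end{enumerate}
\end{lemma}

Safety refers to the actual set $B$, which the nodes do not know. In Ripple's failure model, $i$ and $j$ must be protected whichever $\min\{f_i,f_j\}$ of their common trustees are Byzantine. This leads to the following condition \cite[Proposition~4]{CM}, which is also used, up to rounding, in the proof of \cite[Lemma~2]{BGH}.

\begin{definition}
A QBTN is {\em robustly safe} if $|T_i\cap B|\le f_i$ for all $i\in H$ and
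\begin{equation}\label{eq:robust}
|T_i\cap T_j|>f_i+f_j+\min\{f_i,f_j\}\qquad\text{for all distinct } i,j\in H.
\end{equation}
\end{definition}
By Lemma~\ref{lem:safe}, a robustly safe network is safe.

\subsection{Indirect Trust}

A \emph{trust path} of length $l$ is a sequence of nodes $v_0,\dots,v_l$, with repetitions allowed, in which $v_j\in H$ and $v_{j+1}\in T_{v_j}$ for every $j<l$.

\begin{definition}
An honest node $i$ {\em trusts $v$ within $k$ steps} if a trust path of length between $1$ and $k$ leads from $i$ to $v$. Let $D_k(v)$ be the set of such nodes $i$. The {\em $k$-step share} of $v$ is $\sigma_k(v)=|D_k(v)|/|H|$. The {\em depth} of the network is the least $k$ such that $D_k(v)=H$ for some honest $v$, or $\infty$ if there is no such $k$.
\end{definition}

\section{Centralisation under Ripple's Quota}\label{sec:ripple}

We first show that safety does not force a universally trusted node. We then show that it does so once two intermediaries are allowed, and determine when one is enough.

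\subsection{Safety Does Not Imply Universal Trust}

\begin{example}\label{ex:counter}
Let $N=H=\Z_n$ with $n\ge6$, let $T_i=N\setminus\{i+1\}$, and take any uniform quota $q\ge0.75$. For distinct $i,j$,
\[
|T_i\cap T_j|=n-2>\tfrac34(n-1)\ge f_i+f_j+\min\{f_i,f_j\}.
\]
The network is robustly safe, yet $\bigcap_{i\in H}T_i=\emptyset$.
\end{example}

This refutes Theorem~1 of \cite{BGH} under either notion of safety. The error lies in Lemma~3 of that paper, which infers a common element from the inequalities $|T_i\cap T_j|>0.25(|T_i|+|T_j|)$. The example satisfies these inequalities, and its overlaps tend to 100\% as $n$ grows.

\subsection{Safety Implies Universal Trust within Three Steps}

One intermediary does not always suffice either (compare \cite[Fig.~1]{FNW}).

\begin{example}\label{ex:six}
Let $N=H=\Z_6$ and $T_i=\{i,i+1,i+3\}$, with a uniform quota $q>2/3$. All slacks are $0$. Every residue is a difference of two elements of $\{0,1,3\}$, so any two trust sets meet and the network is robustly safe. No sum of two elements of $\{0,1,3\}$ is $5$ modulo $6$, so $v+1\notin D_2(v)$ for every $v$.
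\end{example}

The positive results of this section rest on an averaging lemma.

\begin{lemma}\label{lem:average}
Consider a safe QBTN and $\alpha\in[0,1]$ such that $|S_i\cap S_j|\ge\alpha|S_i|$ for all distinct $i,j\in H$ with $f_i\le f_j$. For every non-empty $X\subseteq H$ there is an honest node $v$ with
\[
|X\setminus D_1(v)|\le(1-\alpha)(|X|-1).
\]
\end{lemma}

\begin{theorem}\label{th:three}
In a safe QBTN whose quotas are all at most $0.8$, some honest node is trusted within three steps by all honest nodes. For every $q\in(2/3,0.8]$ there is a robustly safe uniform QBTN with quota $q$ and depth exactly $3$.
\end{theorem}

The theorem covers every network to which the statement of \cite{BGH} was meant to apply. It needs neither uniform quotas nor a bound on the number of Byzantine nodes. The central node and all the intermediaries are honest.

\begin{remark}
In \cite{BGH} the refuted statement is also used to study limit influence in Ripple. The influence matrix $I$ of a QBTN has entries $I_{ij}=1/|T_i|$ for $i\in H$ and $j\in T_i$, entries $I_{ii}=1$ for $i\in B$, and zeros elsewhere. Its powers still converge under safety. Indeed, the closed classes of this Markov chain are the Byzantine singletons and, by Lemma~\ref{lem:safe}, at most one class of honest nodes. That class is aperiodic, since nodes in different cyclic subclasses would have disjoint trust sets. Moreover, if the node given by Theorem~\ref{th:three} trusts a Byzantine node, then all honest nodes are transient and have limit influence $0$.
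\end{remark}

\subsection{The Threshold for Two Steps}

Example~\ref{ex:six} uses small trust sets. For robustly safe networks with large trust sets, the boundary between two and three steps lies at Ripple's own quota.

\begin{theorem}\label{th:two}
\begin{enumerate}[1)]
\item A robustly safe QBTN with $|T_i|\le5f_i+2$ for all $i\in H$ has depth at most $2$.
\item For every $q\in[0.8,1]$ there are robustly safe uniform QBTNs with quota $q$, arbitrarily large trust sets and depth at least $3$. For $q=0.8$ they can be chosen with $|T_i|=5f_i+3$ for all $i\in H$.
\end{enumerate}
\end{theorem}

For a uniform quota $q<0.8$, the hypothesis of claim 1) holds as soon as all trust sets have at least $3/(4-5q)$ members. For $q=0.8$ it holds exactly when the size of every trust set is $0$, $1$ or $2$ modulo $5$.

\section{Quantifying Indirect Trust in BTNs}\label{sec:share}

We now allow any quota and any number of steps. The lower bounds do not even need quotas, so we first define fault tolerance for a general voting rule.

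\subsection{The Share that Safety Forces}

\begin{definition}
Let $0<b<1$. An honest node $i$ is {\em $b$-resilient} if there is a probability distribution $w$ on $T_i$ such that every $C\subseteq T_i$ with $w(C)\ge1-b$ belongs to $\Win_i$.
\end{definition}
A node with quota at most $1-b$ is $b$-resilient, and so is a node that applies such a quota to weighted votes.

\begin{lemma}\label{lem:moment}
Consider a safe BTN and a probability distribution $\nu$ on $N$ with $\nu(T_j)\ge\alpha\ge 0$ for all $j\in H$. For every $k\ge1$ and every probability distribution $\mu$ on $H$, there is a node $v$ with $\nu(v)>0$ and
\[
\mu(D_k(v))\ge\alpha^{1/2^{k-1}}.
\]
\end{lemma}

\begin{theorem}\label{th:lower}
Let $\T$ be a safe BTN, $\mu$ a probability distribution on $H$, $0<b<1$ and $k\ge1$. Put $h=2^{k-1}$.
\begin{enumerate}[1)]
\item If some honest node is $b$-resilient, then $\mu(D_k(v))>b^{1/h}$ for some $v\in H$.
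\item If $\T$ is a QBTN with $q_i\le1-b$ and $|T_i|\ge t\ge1/b$ for all $i\in H$, then $\mu(D_k(v))>(2b-1/t)^{1/h}$ for some $v\in H$.
\item If $\T$ is as in 2) and robustly safe, then $\mu(D_k(v))>(3b-2/t)^{1/h}$ for some $v\in N$.
\end{enumerate}
\end{theorem}

For uniform $\mu$ these are bounds on $\sigma_k(v)$. Other choices of $\mu$ weigh the honest nodes, for instance by the volume of payments they handle. In all cases an extra step replaces the guaranteed share by its square root. Once the share exceeds one half, doubling the number of steps covers all honest nodes.

\begin{corollary}\label{cor:depth}
A safe BTN with a $b$-resilient honest node, $0<b\le1/2$, has depth at most $2\lceil\log_2\log_2(1/b)\rceil+2$.
\end{corollary}

Thus a single fault-tolerant participant bounds the depth of a safe network, whatever its size and whatever rules the others use. Every honest node $i$ is $1/(|T_i|+1)$-resilient, so in this setting the number of nodes in the $O(\log\log n)$ bound of \cite{FNW} can also be replaced by the size of the smallest trust set.

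\subsection{Networks that Attain the Bound}

We now show that claims 2) and 3) of Theorem~\ref{th:lower} have the right exponent and the right constant.

The construction divides almost all nodes into $m$ equal groups. Each node carries a multiset of at most $h=2^{k-1}$ tokens, which record the groups that can reach it in fewer than $k$ steps. The more tokens of a group it carries, the closer that group may be. A common trustee of two nodes inherits half of the tokens of each, rounded down, so the total never exceeds $h$. Tokens lost by rounding are recorded in a larger set of groups, which is not passed on. Asking this set to contain the lost tokens of a second node costs a factor of about $\rho^h$ in overlap, where $\rho$ is its density. The inherited tokens cost only a lower-order factor, because each of them uses up two tokens that could otherwise have been lost.

\begin{lemma}\label{lem:construct}
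Let $k,r,\ell$ be positive integers with $r+2\le\ell$. Put $h=2^{k-1}$, $\rho=r/\ell$ and
\[
\Lambda=\begin{cases}\rho^{-1}&\text{if }k=1,\\ \rho^{-h}(1-\rho^2)^{-\ell h}&\text{if }k\ge2.\end{cases}
\]
For every $\varepsilon>0$ and infinitely many positive integers $M$ there are a finite set $N=H$ and trust sets $T_i\ni i$ such that, for all $i,j,v\in N$,
\[
|T_i\cap T_j|\ge M,\qquad |T_i|\le\Lambda M+1,\qquad \sigma_k(v)\le\rho+3/\ell+\varepsilon .
\]
\end{lemma}

\begin{theorem}\label{th:upper}
Let $c\in\{2,3\}$, $0<b<1/c$, $k\ge1$ and $\theta=(cb)^{1/2^{k-1}}$. Suppose that either
\begin{enumerate}[1)]
\item $k=1$ and $\gamma>\theta$, or
\item $\theta\le1/100$ and $\gamma=\theta+8\theta^{3/2}$.
\end{enumerate}
Then there are uniform QBTNs with quota $1-b$ and arbitrarily large trust sets in which $\sigma_k(v)\le\gamma$ for every node $v$. They are safe if $c=2$ and robustly safe if $c=3$. All their nodes are honest and trust themselves.
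\end{theorem}

By Theorems~\ref{th:lower} and~\ref{th:upper}, the largest $k$-step share that can be guaranteed with large trust sets is
\[
(1+o(1))\,(cb)^{1/2^{k-1}}
\]
as $\theta\to0$, uniformly in $k$. For $k=1$ it is $cb$, for every $b<1/c$.

\begin{example}
Take Ripple's quota, so $b=0.2$. In a robustly safe network whose trust sets have at least $t\ge5$ members, some node is directly trusted by a share of more than $0.6-2/t$ of the honest nodes. No constant above 60\% can be guaranteed. Under safety alone the corresponding figure is 40\%.
\end{example}

\begin{remark}
Safety cannot be weakened to quorum intersection, the condition used by Stellar \cite{stellar}. A quorum is a non-empty set that contains a winning coalition of each of its members. In a QBTN with $N=H=\Z_n$ and $T_i=\{i,i+1\}$, the only quorum is $N$, so any two quora intersect. Its depth is nevertheless $n-1$.
\end{remark}

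\section{Conclusions}\label{sec:concl}

Safety does not force a node that everybody trusts directly, but it does concentrate trust at a short distance. With Ripple's quota, all honest nodes of a safe network trust one honest node within three steps. For general quotas and large trust sets, we have determined the forced share exactly for one step, and asymptotically for any number of steps when that share is small.

Two questions remain open. We do not know the exact share for $k\ge2$ when $\theta$ is not small, which includes the two-step share at Ripple's quota. Nor do we know the exact worst-case depth for quotas above $0.8$, and in particular the quota at which three steps stop being enough.

\appendix
\section{Proofs}

\subsection{Proofs of Section~\ref{sec:prelim}}

\subsubsection{Lemma~\ref{lem:safe}}
\begin{proof}
\fbox{1)} Suppose $C\cap C'\cap H=\emptyset$. Give opinion $1$ to the honest members of $C$ and opinion $0$ to all other honest nodes. Let the Byzantine nodes reveal $1$ to $i$ and $0$ to everybody else. By monotonicity $i$ validates $1$ and $j$ validates $0$, contradicting safety. Taking $C=T_i$ and $C'=T_j$ gives $S_i\cap S_j\ne\emptyset$ for $i\neq j$. Since $|H|\ge2$, every $S_i$ is then non-empty, which covers $i=j$.

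\fbox{2)} Suppose $i\ne j$ and $|S_i\cap S_j|\le f_i+f_j$. Write $S_i\cap S_j=F\cup F'$ with $|F|\le f_i$ and $|F'|\le f_j$. The winning coalitions $T_i\setminus F$ and $T_j\setminus F'$ share no honest node, so the network is not safe by 1).

Conversely, suppose that $i$ validates $1$ and $j$ validates $0$ in some profile. Then $i\ne j$, as quotas exceed $1/2$. At most $f_i$ members of $S_i\cap S_j$ hold $0$ and at most $f_j$ hold $1$. Hence $|S_i\cap S_j|\le f_i+f_j$. \qed
\end{proof}

\subsection{Proofs of Section~\ref{sec:ripple}}

\subsubsection{Lemma~\ref{lem:average}}
\begin{proof}
Let $i$ have the least slack in $X$, and draw $v$ uniformly from the non-empty set $S_i$. Node $i$ always trusts $v$. Any other $j\in X$ trusts $v$ with probability $|S_i\cap S_j|/|S_i|\ge\alpha$. So the expectation of $|X\setminus D_1(v)|$ is at most $(1-\alpha)(|X|-1)$. \qed
\end{proof}

\subsubsection{Theorem~\ref{th:three}}
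\begin{proof}
Since $q_i\le0.8$ we have $f_i\ge\lfloor|T_i|/5\rfloor$, and so $|S_i|\le|T_i|\le5f_i+4$. Let $i_0$ be an honest node of least slack $f$, and put $K=S_{i_0}$. Then $|K|\le5f+4$ and
\begin{equation}\label{eq:hit}
|S_j\cap K|\ge2f+1\qquad\text{for all }j\in H.
\end{equation}
For $j\ne i_0$ this is Lemma~\ref{lem:safe}. It implies $|K|\ge 2f+1$, which is the case $j=i_0$.

Put $\alpha=(2f+1)/(5f+4)$. The function $x\mapsto(2x+1)/(5x+4)$ is increasing for $x\geq 0$. So for distinct honest $i,j$ with $f_i\le f_j$,
\[
\frac{|S_i\cap S_j|}{|S_i|}\ge\frac{2f_i+1}{5f_i+4}\ge\alpha ,
\]
and Lemma~\ref{lem:average} applies, with $1-\alpha=(3f+3)/(5f+4)$.

Applied to $K$, it gives an honest $v_1$ such that $X_1=K\setminus D_1(v_1)$ satisfies
\[
|X_1|\le\frac{(3f+3)(5f+3)}{5f+4}<3f+3 .
\]
Hence $|X_1|\le3f+2$. If $X_1$ is empty, put $v_2=v_1$. Otherwise let $v_2$ be the honest node that the lemma gives for $X_1$. In both cases $X_2=X_1\setminus D_1(v_2)$ satisfies
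\[
|X_2|\le\frac{(3f+3)(3f+1)}{5f+4}<2f+1,
\]
because $9f^2+12f+3<10f^2+13f+4$.

By Lemma~\ref{lem:safe} there is a node $v\in S_{v_1}\cap S_{v_2}$. Let $j$ be any honest node. By \eqref{eq:hit}, $j$ trusts some $u\in K\setminus X_2$. This $u$ is honest and trusts $v_1$ or $v_2$, and both of these trust $v$. So $D_3(v)=H$.

The second claim follows from the first and Example~\ref{ex:six}. \qed
\end{proof}

\subsubsection{Theorem~\ref{th:two}}
\begin{proof}
\fbox{1)} Let $\beta_i=|T_i\cap B|$, so that $\beta_i\le f_i$. For distinct honest $i,j$ with $f_i\le f_j$, inequality \eqref{eq:robust} gives
\[
2|S_i\cap S_j|\ge2(3f_i+1-\beta_i)\ge5f_i+2-\beta_i\ge|T_i|-\beta_i=|S_i| .
\]
So Lemma~\ref{lem:average} applies with $\alpha=1/2$. Let $K=S_{i_0}$, where $i_0$ is an honest node of least slack. By the last display, every honest node trusts at least $|K|/2$ members of $K$. By the lemma, some honest $v$ is trusted by all but at most $(|K|-1)/2$ members of $K$. Every honest node therefore trusts a member of $K$ that trusts $v$.

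\fbox{2)} Let $p=8f+7$ be a prime. By Dirichlet's theorem there are infinitely many. Let $Q$ be the set of non-zero squares modulo $p$. Since $p\equiv3\pmod4$, we have $Q\cap(-Q)=\emptyset$, and $Q$ is a Paley difference set \cite{paley}:
\[
|Q|=4f+3,\qquad |Q\cap(Q+d)|=2f+1\quad\text{for all }d\ne0 .
\]
Since $1-q\le1/5$, the non-decreasing map $g\mapsto\lfloor(1-q)(4f+3+g)\rfloor$ sends $\{0,\dots,f\}$ into itself. It therefore has a fixed point $g$ in this set. For $q=0.8$ we take the fixed point $g=f$.

Let $H=\Z_p\times\{0,1\}$, let $B$ consist of $g$ further nodes, and put
\[
T_{(x,e)}=\bigl((x+Q)\times\{0\}\bigr)\cup B .
\]
Every honest node has $4f+3+g$ trustees, of which $g$ are Byzantine, and its slack is $g$. Any two trust sets share at least $2f+1+g>3g$ nodes. So the network is robustly safe.

Nobody trusts a node $(x,1)$. A node $(x,0)$ is not trusted within two steps by $(x,1)$, since $0\notin Q$ and $0\notin Q+Q$. Hence the depth is at least $3$. \qed
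\end{proof}

\subsection{Proofs of Section~\ref{sec:share}}

\subsubsection{Lemma~\ref{lem:moment}}
\begin{proof}
We first show that for any $2^l$ honest nodes, with repetitions allowed, there is an honest node to which each of them has a trust path of length $l$. This is trivial for $l=0$. For the inductive step, split the list into two halves, take such nodes $u$ and $u'$ for the halves, and pass to a node of $S_u\cap S_{u'}$, which exists by Lemma~\ref{lem:safe}.

Put $h=2^{k-1}$. Given honest nodes $i_1,\dots,i_h$, let $u$ be the node just described for $l=k-1$. Every $v\in T_u$ satisfies $i_1,\dots,i_h\in D_k(v)$, and $\nu(T_u)\ge\alpha$. Now draw $i_1,\dots,i_h$ from $\mu$ and $v$ from $\nu$, all independently. Then
\[
\sum_{v\in N}\nu(v)\,\mu(D_k(v))^h=\Pr\bigl[i_1,\dots,i_h\in D_k(v)\bigr]\ge\alpha .
\]
So $\mu(D_k(v))^h\ge\alpha$ for some $v$ with $\nu(v)>0$. \qed
\end{proof}

\subsubsection{Theorem~\ref{th:lower}}
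\begin{proof}
In each case we choose an honest node $i$ and a distribution $\nu$ on $T_i$, and apply Lemma~\ref{lem:moment} with $\alpha=\min_{j\in H}\nu(T_j)$. As $\nu(T_i)=1$ and $|H|\ge 2$, it suffices to bound $\nu(T_j)$ for $j\ne i$.

\fbox{1)} Let $i$ be $b$-resilient, with distribution $w$. For $j\ne i$, the set $T_i\setminus S_j$ shares no honest node with $T_j\in\Win_j$. By Lemma~\ref{lem:safe} it is not winning for $i$. Hence $w(T_i\setminus S_j)<1-b$, that is, $w(S_i\cap S_j)>b$. Let $\nu$ be $w$ conditioned on $S_i$. Then $\nu(T_j)>b$, and $\nu$ is supported on honest nodes.

\fbox{2)} Let $i$ have least slack and let $\nu$ be uniform on $S_i$. We have $f_i>b|T_i|-1$. By Lemma~\ref{lem:safe},
\[
\nu(T_j)\ge\frac{2f_i+1}{|T_i|}>2b-\frac1t .
\]

\fbox{3)} Take the same $i$ and let $\nu$ be uniform on $T_i$. By \eqref{eq:robust}, we have $\nu(T_j)\ge(3f_i+1)/|T_i|>3b-2/t$. \qed
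\end{proof}

\subsubsection{Corollary~\ref{cor:depth}}
\begin{proof}
Let $k=\lceil\log_2\log_2(1/b)\rceil+1$, so that $b^{1/2^{k-1}}\ge1/2$. For $i,v\in H$ put $A_{iv}=1$ if $i\in D_k(v)$, and $A_{iv}=0$ otherwise. By the minimax theorem \cite{vN} and claim 1) of Theorem~\ref{th:lower},
\[
\max_\pi\min_{i\in H}\sum_{v\in H}A_{iv}\pi(v)=\min_\mu\max_{v\in H}\sum_{i\in H}\mu(i)A_{iv}>\frac12 ,
\]
where $\pi$ and $\mu$ range over the distributions on $H$. Fix a maximising $\pi$. For every honest $i$, the set $\{u\in H: i\in D_k(u)\}$ has $\pi$-measure above $1/2$.

Theorem~\ref{th:lower} with $\mu=\pi$ gives an honest $v$ with $\pi(D_k(v))>1/2$. So for every honest $i$ there is a node $u\in D_k(v)$ with $i\in D_k(u)$. Hence $D_{2k}(v)=H$. \qed
\end{proof}

\subsubsection{Lemma~\ref{lem:construct}}
\begin{proof}
Put $m=\ell h$, $s=(r+2)h$ and $[m]=\{1,\dots,m\}$. Note that $2h<s\le m$. For $0\le d\le2h$, let $P_d$ be the fraction of the $s$-element subsets of $[m]$ that contain a given $d$-element set. Then $P_d>0$, and
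\begin{equation}\label{eq:ratio}
1\ge\frac{P_{d+1}}{P_d}=\frac{s-d}{m-d}\ge\frac{s-2h}{m}=\rho\qquad\text{for }0\le d<2h .
\end{equation}

\fbox{States} For $x\colon[m]\to\Z_{\ge0}$ write $|x|=\sum_a x(a)$. Call $x$ a \emph{state} if $|x|\le h$, and a \emph{half-state} if $|x|\le h/2$. For a half-state $u$ put $d(u)=h-2|u|$, an integer between $0$ and $h$.

A state $x$ determines a half-state $\bar x$ by $\bar x(a)=\lfloor x(a)/2\rfloor$. The number of $a$ for which $x(a)$ is odd equals $|x|-2|\bar x|\le d(\bar x)$. Fix a set $O(x)\subseteq[m]$ of size exactly $d(\bar x)$ that contains all such $a$.

\fbox{Nodes} For every unordered pair $\{u,u'\}$ of half-states, with $u=u'$ allowed, create a block $G_{\{u,u'\}}$ of
\[
M\big/P_{d(u)+d(u')}
\]
new nodes, all with state $u+u'$. Label each node $v$ of the block with an $s$-element set $Y(v)\subseteq[m]$, using every such set equally often within the block. The $P_d$ are rational, so this is possible for all multiples $M$ of a suitable positive integer.

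For each $a\in[m]$ create also $W$ \emph{followers of group $a$}, where $W$ is chosen below. Their state takes the value $h$ at $a$ and $0$ elsewhere. All nodes are honest.

\fbox{Trust sets} A node with state $x$ trusts itself and, for every half-state $u'$, all nodes $v\in G_{\{\bar x,u'\}}$ with $O(x)\subseteq Y(v)$.

\fbox{Overlaps} Two nodes with states $x$ and $x'$ both trust every $v\in G_{\{\bar x,\bar x'\}}$ with $O(x)\cup O(x')\subseteq Y(v)$. This union has at most $d(\bar x)+d(\bar x')$ elements, and $P_d$ is non-increasing in $d$. So there are at least $M$ such nodes $v$.

\fbox{Sizes} Apart from itself, a node with state $x$ trusts at most
\[
\sum_{u'}M\,\frac{P_{d(\bar x)}}{P_{d(\bar x)+d(u')}}\le M\sum_{u'}\rho^{-d(u')}=M\rho^{-h}\sum_{u'}\rho^{2|u'|}
\]
nodes. Here $u'$ ranges over the half-states, and the inequality follows from \eqref{eq:ratio}. If $k=1$, the only half-state is $0$ and the last sum equals $1$. In general, extending that sum to all functions $u'\colon[m]\to\Z_{\ge0}$ bounds it by $(1-\rho^2)^{-m}$. In both cases $|T_i|\le\Lambda M+1$.

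\fbox{Shares} For a block node $v$ with state $y$, put
\[
L(v)=Y(v)\cup\{a: y(a)\ge1\},
\]
so that $|L(v)|\le s+h$. Suppose a node with state $x$ trusts a node $v$ other than itself. Then $v$ is a block node, and its state $y$ satisfies, for every $a\in[m]$:
\begin{enumerate}[(a)]
\item $y(a)\ge\lfloor x(a)/2\rfloor$;
\item if $x(a)\ge1$ then $a\in L(v)$.
\end{enumerate}
Property (a) holds because $y=\bar x+u'$ for some half-state $u'$. Property (b) follows from (a) if $x(a)\ge2$, and from $a\in O(x)\subseteq Y(v)$ if $x(a)=1$.

Suppose a follower of group $a$ trusts a block node $v$ within $k$ steps. Take a shortest trust path $v_0,\dots,v_l$ from the follower to $v$. Then $1\le l\le k$, and consecutive nodes of the path are distinct. By (a), the state of $v_{l-1}$ has value at least $2^{k-l}\ge1$ at $a$. By (b), $a\in L(v)$.

So $D_k(v)$ contains at most $(s+h)W$ followers. If instead $v$ is a follower, then $D_k(v)=\{v\}$. Let $n_0$ be the number of block nodes, which does not depend on $W$. For every node $v$,
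\[
\sigma_k(v)\le\frac{(s+h)W+n_0}{mW}=\rho+\frac3\ell+\frac{n_0}{mW}.
\]
The last term is at most $\varepsilon$ for $W$ large enough. \qed
\end{proof}

\subsubsection{Theorem~\ref{th:upper}}
\begin{proof}
It suffices to choose $r$, $\ell$ and $\varepsilon$ in Lemma~\ref{lem:construct} so that
\begin{equation}\label{eq:goal}
cb\Lambda<1\qquad\text{and}\qquad\rho+3/\ell+\varepsilon\le\gamma .
\end{equation}
Indeed, give every node of the resulting network the quota $1-b$. For large $M$, and all nodes $i,j$,
\[
c\max_{v\in N} f_v\le cb(\Lambda M+1)<M\le|T_i\cap T_j| .
\]
There are no Byzantine nodes. So the network is safe if $c=2$, by Lemma~\ref{lem:safe}, and robustly safe if $c=3$. Its trust sets have at least $M$ members, and all its $k$-step shares are at most $\gamma$.

\fbox{1)} Here $\theta=cb<1$. Take $r=\lfloor\ell\theta\rfloor+1$ and $\varepsilon=1/\ell$. Then $\theta<\rho\le\theta+1/\ell$, so $cb\Lambda=\theta/\rho<1$. For large $\ell$ we also have $r+2\le\ell$ and $\theta+5/\ell\le\gamma$. This gives \eqref{eq:goal}.

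\fbox{2)} Put $\eta=\theta^{3/2}$, so that $\eta\le\theta/10\le1/1000$. Take
\[
\ell=\lceil1/\eta\rceil,\qquad r=\lceil\ell(\theta+3\eta)\rceil,\qquad\varepsilon=\eta .
\]
Then $1000\le1/\eta\le\ell\le1.001/\eta$ and
\[
\theta+3\eta\le\rho\le\theta+4\eta\le1.4\,\theta\le0.014 .
\]
In particular $r+2\le\ell$. By Bernoulli's inequality and $\theta^3=\eta^2$,
\[
\rho(1-\rho^2)^\ell\ge\rho-\ell\rho^3\ge\theta+3\eta-1.001\cdot1.4^3\,\eta>\theta .
\]
Hence $1/\Lambda\ge\bigl(\rho(1-\rho^2)^\ell\bigr)^h>\theta^h=cb$, where $h=2^{k-1}$. Finally, $\rho+3/\ell+\varepsilon\le\theta+8\eta=\gamma$. This gives \eqref{eq:goal}. \qed
\end{proof}

\end{document}
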